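\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\Pd}{P^{\dagger}}
\newcommand{\Qd}{Q^{\dagger}}
\newcommand{\mean}[1]{\Bigl\langle #1\Bigr\rangle}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{\textbf{A Cube-Root Law for Memory in Two-Level Multigrid with Self-Adjoint Relaxation and Stable Splittings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relaxation-based algebraic multigrid interpolates from the values that the $n_c$ coarse variables take during all $k$ relaxation steps. We determine how much this memory can gain over optimal interpolation when the relaxation is a self-adjoint contraction and the coarse projection has norm at most $\kappa$. For fixed $\kappa$, the norm of the two-level error propagator is at least that of optimal interpolation with $\mathcal{O}(n_c\,k^{1/3}/\log k)$ coarse variables, up to an additive term $\exp(-k^{1/6})$. For large systems whose relaxation is nonnegative and obeys a $d$-dimensional Weyl law, such as damped Jacobi for the Poisson equation, we construct transfer operators of matching order for every $\kappa>1$. At a large coarsening ratio $H^d$, the least number of relaxation steps that halves the error is then of order $(H^d\log H)^{6/(3d+2)}$, compared with $H^2$ for optimal interpolation. The best spectral gap of compatible relaxation is of order $H^{-2d/(d+1)}$, compared with $H^{-2}$. The full gain requires interpolation weights that are exponentially large in $k^{1/3}$.
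\end{abstract}

\noindent\textbf{Key words.} algebraic multigrid, two-grid theory, memory effects, compatible relaxation, optimal interpolation, oblique projections, lower bounds

\smallskip
\noindent\textbf{AMS subject classifications.} 65F10, 65N55, 15A42

\section{Introduction}

Algebraic multigrid (AMG) combines a relaxation with a coarse problem that removes the error components on which the relaxation is slow \cite{RS,XZ}. In the conventional two-level method, the limits of this division of labor are well understood. Optimal interpolation spends one coarse variable on each of the slowest eigenvectors. This is classical for positive definite problems \cite{BCKFH,FVZ,GN,XZ} and has recently been extended to nonsymmetric and indefinite ones \cite{Ali,Krz,NR}. The quality of a given set of coarse variables is commonly measured by compatible relaxation \cite{Bra,FV,Liv}.

Moussa and Kahl \cite{MK} have introduced two-level methods to which these optimality results do not apply. Given a nonsingular system $Ax=b$ of dimension $n$, they consider a relaxation with error propagator
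\[
T=I-\Ah,\qquad \Ah=MA,
\]
and a \emph{splitting} into $n_c\ge1$ coarse and $n-n_c$ fine variables. The splitting consists of bases $P\in\mathbb{C}^{n\times n_c}$ and $Q\in\mathbb{C}^{n\times(n-n_c)}$, together with their duals $\Pd$ and $\Qd$, which are the block rows of $[P\ \ Q]^{-1}$. After $k$ steps, the error $e^{(k)}=T^ke^{(0)}$ satisfies
\begin{equation}\label{eq:MZ}
e^{(k)}=\sum_{\ell=0}^{k}P^{(\ell)}\Pd e^{(k-\ell)}+S_ke^{(0)},
\qquad
P^{(\ell)}:=(Q\Qd T)^{\ell}P,\quad S_k:=Q(\Qd TQ)^k\Qd ;
\end{equation}
see \cite[(2.12)]{MK}. The matrix $\Qd TQ$ is the propagator of compatible relaxation. Differences of errors are known from the iterates, so one coarse solve determines an approximation of the whole sum in \eqref{eq:MZ}. The resulting two-level error propagator is \cite[(3.9)]{MK}
\begin{equation}\label{eq:E}
E=\bigl(I-P'(R\Ah P')^{-1}R\Ah\bigr)S_k,\qquad P':=\sum_{\ell=0}^{k}P^{(\ell)},
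\end{equation}
where $R$ is any restriction for which $R\Ah P'$ is invertible. We call \eqref{eq:E} a \emph{memory scheme}. If $R\Ah Q=0$, for example if $R=\Pd\Ah^{-1}$, then $E=S_k$ and the scheme is called \emph{semi-Markovian}.

Throughout, we assume that
\begin{equation}\label{eq:SA}
T \text{ is self-adjoint in some inner product on } \mathbb{C}^n,\qquad \|T\|\le1 .
\end{equation}
Norms, adjoints and singular values $\sigma_1\ge\sigma_2\ge\cdots$ refer to this inner product. The standard example is a convergent relaxation with Hermitian $M$ for a Hermitian positive definite $A$, measured in the energy norm. We order the eigenvalues of $T$ as $|\lambda_1|\ge\dots\ge|\lambda_n|$ and always count them with multiplicity.

Without memory, the least possible error norm is $|\lambda_{n_c+1}|^k$. Moussa and Kahl observe that the memory terms vanish at the transfer operators attaining this value, and they regard this as support for the optimality of those operators \cite[section 4.3]{MK}. The observation leaves open how much a different splitting can gain. The natural class in which to ask is that of \emph{$\kappa$-stable} splittings, defined by
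\begin{equation}\label{eq:stable}
\|P\Pd\|\le\kappa .
\end{equation}
In the energy norm, this is the stability condition of Falgout and Vassilevski \cite{FV}; see also \cite[Remark 6]{BCKFH}. For $\kappa=1$ the splitting is orthogonal. If also $T\ge0$, then Cauchy interlacing gives $\|E\|\ge\sigma_{n_c+1}(S_k)\ge\lambda_{2n_c+1}^k$, and the spectral radius satisfies $\spr(\Qd TQ)\ge\lambda_{n_c+1}$. Memory is then worth at most a factor of two in the coarse dimension. For $\kappa>1$ interlacing fails, and counting ranks in \eqref{eq:MZ} only limits this factor to $\mathcal{O}(k)$.

In this paper, we show that for $\kappa$ bounded away from one and $\kappa\le e^k$ the factor is at most of order
\begin{equation}\label{eq:gain}
\frac{k^{1/3}(\log\kappa)^{2/3}}{\log k}.
\end{equation}
The bound holds for every $T$ satisfying \eqref{eq:SA} and every $R$, up to an additive term $\exp(-k^{1/6})$ in the error norm (Theorem~\ref{thm:lower}). It is attained for large systems with nonnegative relaxation and a $d$-dimensional Weyl law (Theorem~\ref{thm:sharp}). For these systems we also find the best rate of compatible relaxation. Table~\ref{tab} lists the resulting orders.

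\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & optimal interpolation & best $\kappa$-stable splitting\\\hline
least $n_c/n$ with $\|E\|\le\frac12$, given $k$ & $k^{-d/2}$ & $k^{-d/2-1/3}\log k$\\
least $k$ with $\|E\|\le\frac12$, given $H$ & $H^2$ & $(H^d\log H)^{6/(3d+2)}$\\
$1-\spr(\Qd TQ)$, given $H$ & $H^{-2}$ & $H^{-2d/(d+1)}$
\end{tabular}
\caption{Orders of magnitude under the Weyl law \eqref{eq:Weyl}, for fixed $\kappa>1$ and coarsening ratio $n/n_c=H^d$. The limit $n\to\infty$ is taken first, and $k$ or $H$ is large.}
\label{tab}
\end{table}

The closest work outside multigrid concerns pole placement. Explicit single-input formulas and their poor conditioning are analyzed by Mehrmann and Xu \cite{MX1,MX2}. Grigoriev and Handel \cite{GH} describe the exponential transient caused by moving many eigenvalues of a diffusion operator to one point. Our construction starts from the same kind of formula. Its new feature is that moving many additional, rapidly decaying modes keeps the projection bounded. These modes play a role like that of the multipliers in the moment method for the heat equation \cite{FR}. The lower bound uses the technique of counting eigenvalues as zeros of a determinant after a conformal map \cite{BGK,DHK}. We are not aware of an earlier bound or construction of the order \eqref{eq:gain}.

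In section~\ref{sec:poly}, we collect the interpolation weights in a matrix polynomial and show how stability limits its growth near $z=1$.

In section~\ref{sec:lower}, we show that each slow mode damped by the two-level method produces a zero of an associated determinant. This gives the lower bounds.

Finally, in section~\ref{sec:transfer}, we construct the matching transfer operators and give a local version of them for the Poisson equation.

\section{The Memory Polynomial}\label{sec:poly}

We work in orthonormal coordinates, fix a $\kappa$-stable splitting, and put
\[
L:=\log(4\kappa)>1 .
\]
A change of the coarse basis affects neither $S_k$ nor $P^{(\ell)}\Pd$ nor $E$. In this section and the next, we may therefore assume that $P$ has orthonormal columns, so that $\|\Pd\|\le\kappa$. The \emph{memory polynomial} of the splitting is
\begin{equation}\label{eq:K}
K(z):=\sum_{\ell=0}^{k}z^{k-\ell}P^{(\ell)}\Pd .
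\end{equation}
Its rank is at most $n_c$ for every $z$.

\subsection{Resolvent Form}

By definition, $S_0=I-P\Pd$ and $S_jT=(Q\Qd T)^{j+1}=S_{j+1}+P^{(j+1)}\Pd$. Summing a telescoping series gives
\begin{equation}\label{eq:telescope}
z^kI-S_k-K(z)=\sum_{j=0}^{k-1}z^{k-1-j}S_j\,(zI-T).
\end{equation}
The first consequence is that
\begin{equation}\label{eq:eigen}
K(\lambda)v=(\lambda^kI-S_k)v\qquad\text{whenever } Tv=\lambda v .
\end{equation}
For the second, we introduce the rational matrix functions
\[
G(z):=(zI-T)^{-1},\qquad F(z):=\Pd G(z)P,\qquad \Pi(z):=G(z)PF(z)^{-1}\Pd .
\]
The Schur complement formulas in the basis $[P\ \ Q]$ read
\begin{equation}\label{eq:Schur}
\det F(z)=\frac{\det(zI-\Qd TQ)}{\det(zI-T)},\qquad
Q(zI-\Qd TQ)^{-1}\Qd=G(z)-\Pi(z)G(z).
\end{equation}
In particular, $\Pi(z)$ is defined for all but finitely many $z$, and it is a projection of rank $n_c$. Since $\Pd\Pi(z)=\Pd$, we have $K(z)\Pi(z)=K(z)$. Moreover, $(zI-T)\Pi(z)$ maps into $\col(P)$, on which every $S_j$ vanishes. Multiplying \eqref{eq:telescope} by $\Pi(z)$ from the right therefore yields
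\begin{equation}\label{eq:factor}
K(z)=(z^kI-S_k)\,\Pi(z).
\end{equation}
The intermediate propagators $S_1,\dots,S_{k-1}$, which can be very large, do not appear in this formula.

\subsection{Mean Growth}

The function $\Pi(z)$ can have poles near $z=1$, so we estimate it on average. Let $0<\delta\le\rho$ and $z_0:=1+\delta$, and let $\mathbb{D}$ be the closed disc of radius $\rho$ about $z_0$. We write $\langle\cdot\rangle$ for the area mean over $\mathbb{D}$. In this subsection we assume $\rho\le1/16$.

The substitution $z=(w+w^{-1})/2$ maps $0<|w|<1$ bijectively onto $\mathbb{C}\setminus[-1,1]$. The function
\[
\Gamma(w):=\frac{1-w^2}{2w}\,G(z)=(1-w^2)\bigl((1+w^2)I-2wT\bigr)^{-1}
\]
is holomorphic in $|w|<1$, and $\Gamma(0)=I$. On an eigenvector of $T$ with eigenvalue $\cos\vartheta$, it acts as multiplication by
\[
\frac12\left(\frac{1+we^{i\vartheta}}{1-we^{i\vartheta}}+\frac{1+we^{-i\vartheta}}{1-we^{-i\vartheta}}\right),
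\]
which has positive real part. Hence $\Gamma+\Gamma^*\ge0$.

Let the columns of $J$ be an orthonormal basis of $\col(P)+\col((\Pd)^*)$, and put $X:=J^*\Gamma J$. This matrix has order at most $2n_c$, and
\[
|\det(I+X)|^2=\det(I+X+X^*+X^*X)\ge\prod_j\bigl(1+\sigma_j(X)^2\bigr)\ge1 .
\]
Since $\Pd\Gamma P=(\Pd J)X(J^*P)$, we also have $|\det(\Pd\Gamma P)|\le\kappa^{n_c}\prod_{j\le n_c}\sigma_j(X)$. It follows that
\[
\varphi(w):=\frac{\det(\Pd\Gamma(w)P)}{\kappa^{n_c}\det(I+X(w))}
\]
is holomorphic in the unit disc, with $|\varphi|\le1$ and $\varphi(0)\ge(4\kappa)^{-n_c}$. By Jensen's formula, the nonnegative function $-\log|\varphi|$ has mean at most $n_cL$ on each circle $|w|=t<1$.

Now let $z\in\mathbb{D}\setminus[-1,1]$, so that $|z-1|\le2\rho$. Then
\[
\left|\frac{1-w^2}{2w}\right|^2=|z^2-1|\le5\rho<1,\qquad |w-1|^2=2|w|\,|z-1|\le4\rho .
\]
The first estimate gives $|\det F|\ge|\det(\Pd\Gamma P)|\ge|\varphi|$. The second gives $|w|\ge1-2\sqrt\rho\ge1/2$, and hence $|dz/dw|^2=|z^2-1|/|w|^2\le20\rho$. Changing variables, we obtain
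\[
\int_{\mathbb{D}}\log\frac1{|\det F|}
\le20\rho\int_{1-2\sqrt\rho\le|w|<1}\log\frac1{|\varphi|}
\le20\rho\cdot4\pi\sqrt\rho\cdot n_cL .
\]

To pass from $F$ to $\Pi$, we use
\[
\prod_{j\le n_c}\sigma_j(\Pi(z))\le\frac{(\kappa\|G(z)\|)^{n_c}}{|\det F(z)|},\qquad
\|G(z)\|\le\frac1{|\operatorname{Im}z|}.
\]
The mean of $-\log|\operatorname{Im}z|$ over $\mathbb{D}$ is $\log(2\sqrt e/\rho)\le\log(4/\rho)$, and $\log(4\kappa/\rho)\le2L/\sqrt\rho$. We have proved the following estimates.

\begin{lemma}\label{lem:mean}
Assume \eqref{eq:SA} and \eqref{eq:stable}, and let $0<\delta\le\rho\le1/16$. Then
\[
\mean{\log\frac1{|\det F|}}\le\frac{80\,n_cL}{\sqrt\rho},\qquad
\mean{\sum_{j\le n_c}\log\sigma_j(\Pi)}\le\frac{82\,n_cL}{\sqrt\rho}.
\]
\end{lemma}

\section{Lower Bounds}\label{sec:lower}

We keep the notation $z_0$, $\mathbb{D}$ and $\langle\cdot\rangle$, now for arbitrary $0<\delta\le\rho$. Let $D$ be holomorphic near $\mathbb{D}$ with $D(z_0)\ne0$, and suppose that $\rho\ge2\delta$ and that $D$ has at least $N$ zeros in $[1-\delta,1]$. These lie within distance $2\delta$ of $z_0$. By Jensen's formula, the mean of $\log|D|$ on the circle $|z-z_0|=t\le\rho$ is at least $\log|D(z_0)|+N\log(t/(2\delta))$. Integrating against $2t\,dt/\rho^2$ and using $\sqrt e<2$ gives
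\begin{equation}\label{eq:Jensen}
N\log\frac{\rho}{4\delta}\le\bigl\langle\log|D|\bigr\rangle-\log|D(z_0)| .
\end{equation}
All bounds in this section follow from \eqref{eq:Jensen} by a suitable choice of $D$.

\subsection{Counting Slow Modes}

We first remove the dependence on the restriction. If $U$ is the orthogonal projection onto $\col(P')^{\perp}$, then \eqref{eq:E} gives $UE=US_k$. Thus
\begin{equation}\label{eq:U}
\operatorname{rank}(I-U)\le n_c,\qquad \|US_k\|\le\|E\| .
\end{equation}

Now let $U$ be any orthogonal projection with $\operatorname{rank}(I-U)\le n_c$, and let $\varepsilon>0$. Suppose that $T$ has $N\ge1$ eigenvalues $\lambda\in[1-\delta,1]$ with $\lambda^k\ge\|US_k\|+\varepsilon$. In particular, $\varepsilon\le1$. Collect these eigenvalues in a diagonal matrix $\Lambda$, and corresponding orthonormal eigenvectors in $V\in\mathbb{C}^{n\times N}$. The matrix
\[
B:=\Lambda^k-V^*US_kV
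\]
is invertible, with $\|B^{-1}\|\le1/\varepsilon$. Put $\widetilde K(z):=UK(z)+(I-U)T^k$ and define the polynomial
\begin{equation}\label{eq:D}
D(z):=\det\Bigl(I-(z_0-z)(z_0I-\Lambda)^{-1}B^{-1}V^*\widetilde K(z)V\Bigr).
\end{equation}
Clearly $D(z_0)=1$.

Let $v$ be the $i$th column of $V$, with eigenvalue $\lambda$. By \eqref{eq:eigen}, we have $\widetilde K(\lambda)v=\lambda^kv-US_kv$. Hence $V^*\widetilde K(\lambda)v$ is the $i$th column of $B$, and the $i$th column of the matrix in \eqref{eq:D} vanishes at $z=\lambda$. This holds for every $i$, so $\det(zI-\Lambda)$ divides $D(z)$.

On $\mathbb{D}$, the factor in front of $V^*\widetilde K(z)V$ has norm at most $\rho/(\delta\varepsilon)$, and this number is at least one. The matrix $\widetilde K(z)$ has rank at most $2n_c$, and $\sigma_j(\widetilde K)\le1+\sigma_j(UK)$. The inequality $|\det(I-Y)|\le\prod_j(1+\sigma_j(Y))$ therefore gives
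\[
|D(z)|\le\Bigl(\frac{3\rho}{\delta\varepsilon}\Bigr)^{2n_c}\prod_{j\le n_c}\max\bigl\{1,\sigma_j(UK(z))\bigr\}.
\]
Inserting this into \eqref{eq:Jensen}, we arrive at the basic counting estimate.

\begin{lemma}\label{lem:count}
Assume \eqref{eq:SA}, and let $\rho\ge2\delta>0$ and $\varepsilon>0$. Let $U$ be an orthogonal projection with $\operatorname{rank}(I-U)\le n_c$. If $T$ has $N\ge1$ eigenvalues $\lambda\in[1-\delta,1]$ with $\lambda^k\ge\|US_k\|+\varepsilon$, then
\[
N\log\frac{\rho}{4\delta}\le2n_c\log\frac{3\rho}{\delta\varepsilon}+\mean{\sum_{j\le n_c}\log^{+}\sigma_j(UK)} .
\]
\end{lemma}

\subsection{Stable Splittings}

In the setting of Lemma~\ref{lem:count}, we have $\|US_k\|\le1$, and $|z|^k\le e^{2k\rho}$ on $\mathbb{D}$. The factorization \eqref{eq:factor} then gives $\sigma_j(UK)\le2e^{2k\rho}\sigma_j(\Pi)$. The nonzero singular values of the projection $\Pi(z)$ are at least one. For $\rho\le1/16$, Lemmas~\ref{lem:mean} and~\ref{lem:count} thus combine to
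\begin{equation}\label{eq:balance}
N\log\frac{\rho}{4\delta}\le n_c\left(2k\rho+\frac{82L}{\sqrt\rho}+2\log\frac{3\rho}{\delta\varepsilon}+\log2\right).
\end{equation}
The term $k\rho$ comes from the length of the memory, and the term $L/\sqrt\rho$ from the stability of the splitting. Balancing them produces the cube root.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Assume \eqref{eq:SA}, let $k\ge2$, and put $L=\log(4\kappa)$. Then every memory scheme with a $\kappa$-stable splitting satisfies
\[
\|E\|\ge|\lambda_N|^k-\exp(-k^{1/6})
\qquad\text{whenever}\qquad
C\,n_c\,\frac{L+k^{1/3}L^{2/3}}{\log k}\le N\le n .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:MZ} and \eqref{eq:E}, the matrix $T^k-E$ has rank at most $(k+2)n_c$. Hence $\|E\|\ge|\lambda_N|^k$ for $N>(k+2)n_c$. After enlarging $C$, it therefore suffices to treat $k$ above an absolute constant. Put
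\[
\varepsilon=\exp(-k^{1/6}),\qquad \delta=k^{-5/6},\qquad \rho=\tfrac1{16}\min\{1,(L/k)^{2/3}\}.
\]
Since $L>1$, we have $\rho/(4\delta)\ge k^{1/6}/64\ge k^{1/12}$ for large $k$.

Suppose that $|\lambda_N|^k>\|E\|+\varepsilon$, and choose $U$ as in \eqref{eq:U}. At least $N/2$ of the eigenvalues $\lambda_1,\dots,\lambda_N$ have the same sign. Replacing $T$ by $-T$, with the splitting and $U$ kept fixed, does not change $\|US_k\|$. We may thus assume that these eigenvalues are positive. They satisfy $\lambda^k>\|US_k\|+\varepsilon$, and so $\lambda>e^{-\delta}\ge1-\delta$.

We apply \eqref{eq:balance} to them. Here $k\rho\le k^{1/3}L^{2/3}$ and $L/\sqrt\rho=4\max\{L,k^{1/3}L^{2/3}\}$, while the remaining terms in the parentheses are $\mathcal{O}(k^{1/6})$. Therefore
\[
\frac{N}{24}\log k\le C'n_c\bigl(L+k^{1/3}L^{2/3}\bigr)
\]
with an absolute constant $C'$. This contradicts the assumption on $N$ if $C>24C'$.
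\end{proof}

Self-adjointness cannot be weakened to normality. Let $T$ be $0.9^{1/k}$ times the cyclic shift on $n=(k+1)n_c$ points, and let every $(k+1)$st point be coarse. Then $\kappa=1$ and $S_k=0$, although $|\lambda_n|^k=0.9$.

\subsection{Bounded Weights}

Stability of the splitting does not make the interpolation weights small. Their size imposes a separate limit. Suppose that $\sum_{\ell}\|P^{(\ell)}\Pd\|\le\Omega$ with $\Omega\ge16$, and that $\|E\|\le1/2$. We use Lemma~\ref{lem:count} with $U$ from \eqref{eq:U} and
\[
\delta=\frac1{4k},\qquad\varepsilon=\frac14,\qquad\rho=\frac{\log\Omega}{k}.
\]
Every $\lambda\in[1-\delta,1]$ satisfies $\lambda^k\ge3/4$. On $\mathbb{D}$ we have $\|K(z)\|\le\Omega e^{2k\rho}=\Omega^3$. Finally, $3\rho/(\delta\varepsilon)=48\log\Omega\le\Omega^2$. This gives the following bound.

\begin{proposition}\label{prop:weights}
Assume \eqref{eq:SA}, and let $k\ge1$ and $\Omega\ge16$. If a memory scheme satisfies $\|E\|\le1/2$ and $\sum_{\ell=0}^k\|P^{(\ell)}\Pd\|\le\Omega$, then $T$ has at most $7n_c\log\Omega/\log\log\Omega$ eigenvalues in $[1-\frac1{4k},1]$.
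\end{proposition}

\subsection{Compatible Relaxation}

Lemma~\ref{lem:mean} also gives a substitute for Cauchy interlacing. Suppose that $\Qd TQ$ has no eigenvalue in $|z-1|<g$, where $0<g\le1$. Put $\rho=g/16$ and $\delta=\rho/8$. By \eqref{eq:Schur}, the function $D=1/\det F$ is holomorphic near $\mathbb{D}$, and its zeros there are the eigenvalues of $T$. Also $\|F(z_0)\|\le\kappa/\delta$. If $T$ has $N$ eigenvalues in $[1-\delta,1]$, then \eqref{eq:Jensen} gives
\[
N\log2\le\frac{80\,n_cL}{\sqrt\rho}+n_c\log\frac{8\kappa}{\rho}\le\frac{82\,n_cL}{\sqrt\rho},
\]
where we used $\log(2/\rho)\le1/\sqrt\rho$. In terms of $g$, this reads as follows.

\begin{theorem}\label{thm:CR}
Assume \eqref{eq:SA} and \eqref{eq:stable}, and let $0<g\le1$. If $\Qd TQ$ has no eigenvalue in $|z-1|<g$, then $T$ has at most $500\,n_c\log(4\kappa)/\sqrt g$ eigenvalues in $[1-g/128,1]$.
\end{theorem}

\section{Transfer Operators}\label{sec:transfer}

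We now consider a sequence of relaxations of dimension $n\to\infty$ that satisfy \eqref{eq:SA} and have spectrum in $[0,1)$. We say that the sequence obeys a \emph{Weyl law} of dimension $d\ge1$ if, for some $0<\xi_*\le1$ and $c_1,c_2>0$,
\begin{equation}\label{eq:Weyl}
\frac1n\#\{\text{eigenvalues of }\Ah\text{ in }(0,\xi]\}\longrightarrow\int_0^{\xi}\nu,
\qquad c_1\xi^{d/2-1}\le\nu(\xi)\le c_2\xi^{d/2-1},
\end{equation}
for all $0<\xi\le\xi_*$. The convergence is automatically uniform in $\xi$, because the functions are monotone and the limit is continuous.

The model case is Jacobi relaxation with damping $1/2$ for the $(2d+1)$-point Dirichlet Laplacian on a cube, in either the energy norm or the Euclidean norm. The eigenvalues of $\Ah$ are $d^{-1}\sum_i\sin^2\vartheta_i$, where $\vartheta$ runs over a uniform grid in $(0,\pi/2)^d$. Substituting $u_i=\sin\vartheta_i$ and using polar coordinates gives \eqref{eq:Weyl} with $\xi_*=1/(2d)$.

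Fix $\kappa_0>1$, let $\kappa\ge\kappa_0$, and put
\[
a:=\frac{\log\kappa}{\pi}.
\]
In this section, constants depend only on $\kappa_0,d,\xi_*,c_1,c_2$, and $\asymp$ denotes equality up to such constant factors. The threshold implied by ``large $n$'' may depend on the sequence and on all parameters.

\subsection{A Single Coarse Variable}\label{sec:single}

We call a set of orthonormal eigenvectors $v_1,\dots,v_q$ of $\Ah$ a \emph{group} if their eigenvalues $\xi_1,\dots,\xi_q$ are distinct. For a real number $\gamma$ different from all $\xi_i$, consider the partial fraction expansion
\begin{equation}\label{eq:f}
f(z):=\frac{(z-1+\gamma)^{q-1}}{\prod_i(z-1+\xi_i)}=\sum_i\frac{\omega_i}{z-1+\xi_i},
\qquad
\omega_i=\prod_{j\ne i}\frac{\xi_i-\gamma}{\xi_i-\xi_j}.
\end{equation}
The behavior at infinity shows that $\sum_i\omega_i=1$. On the span of the group, we define one coarse variable by
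\[
P=\sum_i|\omega_i|^{1/2}v_i,\qquad \Pd=\sum_i\operatorname{sign}(\omega_i)|\omega_i|^{1/2}v_i^* .
\]
Then
\begin{equation}\label{eq:norm}
\Pd P=1,\qquad F=f,\qquad \|P\Pd\|=\sum_i|\omega_i| .
\end{equation}
By \eqref{eq:Schur}, compatible relaxation on this span has the single eigenvalue $1-\gamma$.

A group with many slow modes $\xi_i\ll\gamma$, and no others, has very large weights $\omega_i$. However, each additional member with $\xi_j\ge2\gamma$ multiplies the weights of the slow modes by a factor of modulus at most $1/2$. We therefore look for many auxiliary modes whose own weights have a bounded sum.

\subsection{Auxiliary Modes}

For an integer $p\ge1$, put
\begin{equation}\label{eq:y}
y_j:=\frac{\xi_*}{4}\,\frac{a^2}{a^2+j^2}\quad(0\le j\le p),\qquad \gamma:=y_p .
\end{equation}
Consider the $p+1$ points $\gamma+ty_j$, where $t\in[1,2]$. Their weights \eqref{eq:f} do not depend on $t$, and they equal
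\[
\omega_j=\prod_{i\ne j}\frac{y_j}{y_j-y_i}=\prod_{i\ne j}\frac{a^2+i^2}{i^2-j^2}.
\]
Euler's product gives $\omega_0=\prod_{i=1}^p(1+a^2/i^2)<\sinh(\pi a)/(\pi a)$. For $j\ge1$, we have
\[
\prod_{0\le i\le p,\ i\ne j}|i^2-j^2|=\tfrac12(p-j)!\,(p+j)!\ge\tfrac12(p!)^2,
\]
and hence $|\omega_j|\le2\omega_0a^2/(a^2+j^2)$. The partial fraction expansion of $\coth$ now yields
\begin{equation}\label{eq:cosh}
\sum_{j=0}^p|\omega_j|<\frac{\sinh\pi a}{\pi a}\Bigl(1+\sum_{j\ge1}\frac{2a^2}{a^2+j^2}\Bigr)=\cosh\pi a=\kappa-\sinh\pi a .
\end{equation}
This bound is independent of $p$.

The inequality is strict, and $t$ ranges over a compact set. Hence there is a tolerance $\tau_0\in(0,\gamma]$, independent of $t$, with the following property. If each of the $p+1$ points is moved by at most $\tau_0$, then the points stay distinct and the sum in \eqref{eq:cosh} stays below $\cosh\pi a$.

\subsection{Assembly}

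Let $0<\delta\le\gamma/2$ and $\alpha>0$ satisfy
\begin{equation}\label{eq:cond}
C_*\Bigl(1+\frac{\delta^{d/2}}{\alpha}\Bigr)\log\frac\gamma\delta\le p,
\qquad
C_*\,\alpha p\le\gamma^{d/2},
\end{equation}
where $C_*\ge1$ is a sufficiently large constant. We keep these parameters fixed, let $n$ be large, and form $n_c=\lfloor\alpha n\rfloor$ disjoint groups from an orthonormal eigenbasis of $\Ah$.

\emph{Choice of the auxiliary modes.} The $m$th group, $1\le m\le n_c$, is given the targets $\gamma+(1+m/n_c)y_j$ for $0\le j\le p$. All targets lie in $(2\gamma,\xi_*]$. We partition this interval into subintervals $(\xi,\xi+\tau]$ of a common length $\tau\le\tau_0$, independent of $n$.

If a subinterval contains a target with index $j$, then $\xi<3y_j$. The targets with this index are therefore spaced at least $\xi/(3n_c)$ apart. The total number of targets in the subinterval is at most
\[
(p+1)\Bigl(\frac{3n_c\tau}{\xi}+1\Bigr)\le n\Bigl(\frac{6\alpha p\tau}{\xi}+o(1)\Bigr).
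\]
By \eqref{eq:Weyl}, the subinterval contains at least $n(c_1\gamma^{d/2}\tau/(2\xi)-o(1))$ eigenvalues. If $C_*>12/c_1$, the second condition in \eqref{eq:cond} makes this the larger number. We can thus assign distinct eigenvectors to all targets, each with its eigenvalue in the same subinterval as its target. The auxiliary eigenvalue of index $j$ in any group lies in $(2\gamma,\gamma+3y_j]$.

\emph{Choice of the slow modes.} We sort the eigenvectors with eigenvalue in $(0,\delta]$ by eigenvalue and distribute them cyclically among the groups. Since $\int_0^\delta\nu\le2c_2\delta^{d/2}$, each group receives at most
\[
s:=\lceil2c_2\delta^{d/2}/\alpha\rceil+1
\]
of them. Suppose that two slow eigenvalues $\xi\le\xi'$ are $i$ places apart within a group. Then $[\xi,\xi']$ contains at least $in_c$ eigenvalues of $\Ah$. For large $n$, the uniform convergence in \eqref{eq:Weyl} gives
\[
\frac{i\alpha}{2}\le\int_\xi^{\xi'}\nu\le c_2\delta^{(d-1)/2}\int_\xi^{\xi'}\frac{du}{\sqrt u}
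\le2c_2\delta^{(d-1)/2}\sqrt{\xi'-\xi}\le s\alpha\sqrt{\frac{\xi'-\xi}{\delta}} .
\]
Thus $\xi'-\xi\ge\delta\,(i/(2s))^2$. In particular, the eigenvalues within a group are distinct.

We give each group the coarse variable of section~\ref{sec:single} and declare all unused eigenvectors fine. The matrices $T$, $P\Pd$ and $S_\ell$ are then orthogonal direct sums over the groups and the unused eigenvectors, so each summand can be estimated separately.

\emph{Stability.} In the weight \eqref{eq:f} of an auxiliary mode, each slow mode contributes a factor in $(0,1)$. The moduli of the auxiliary weights therefore still sum to at most $\cosh\pi a$.

In the weight of a slow mode, each auxiliary mode contributes a factor of modulus at most $1/2$. A slow mode $i$ places away contributes at most $(4\gamma/\delta)(s/i)^2$, and each value of $i$ occurs at most twice. Using $s^s/s!\le e^s$ and $\gamma/\delta\ge2$, we find that the moduli of the slow weights sum to at most
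\[
s\,2^{-p}\Bigl(\frac{4\gamma}{\delta}\Bigr)^{s}\Bigl(\frac{s^s}{s!}\Bigr)^4
\le2^{-p}\Bigl(\frac{8e^4\gamma}{\delta}\Bigr)^{s}
\le2^{-p}\Bigl(\frac\gamma\delta\Bigr)^{10s}.
\]
For large $C_*$, the first condition in \eqref{eq:cond} implies $(\gamma/\delta)^{10s}\le2^{p/2}$, and hence $s\le p$. It also implies $p\ge C_*\log2$, so that $2^{-p/2}\le\log\kappa_0\le\sinh\pi a$. By \eqref{eq:norm}, we conclude that $\|P\Pd\|\le\cosh\pi a+\sinh\pi a=\kappa$.

\emph{Decay.} On the span of a group, we integrate \eqref{eq:Schur} over the circle of radius $\gamma/4$ about $1-\gamma$. Since $|\xi_i-\gamma|\ge\gamma/2$ for every member, $G$ is holomorphic inside the circle, and $\|G\|\le4/\gamma$ on it. For every $\ell\ge0$,
\[
S_\ell=-\frac1{2\pi i}\oint z^\ell\,\frac{G(z)P\Pd G(z)}{f(z)}\,dz .
\]
On the circle we have $|z|\le e^{-\gamma/2}$ and
\[
\frac1{|f(z)|}\le\frac\gamma4\prod_i\Bigl(1+\frac{4|\xi_i-\gamma|}{\gamma}\Bigr)
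\le\frac\gamma4\,5^s\,13^{p+1}\prod_{j=0}^p\frac{y_j}{y_p}.
\]
For $j\ge1$ we have $y_j/y_p\le p^2/j^2$, so the last product is at most $(1+p^2/a^2)e^{2p}$. Since $s\le p$ and $a$ is bounded below, it follows that $1/|f|\le\frac\gamma4e^{C_*p}$ for large $C_*$. Hence $\|S_\ell\|\le\kappa e^{C_*p-\ell\gamma/2}$ on the span of the group.

On the unused eigenvectors, $S_\ell=T^\ell$, and the eigenvalues of $T$ lie in $[0,1-\delta]$. We summarize the construction.

\begin{proposition}\label{prop:build}
Assume the Weyl law \eqref{eq:Weyl}. There is a constant $C_*$ with the following property. Let $\kappa\ge\kappa_0$ and $p\ge1$, define $\gamma$ by \eqref{eq:y}, and let $0<\delta\le\gamma/2$ and $\alpha>0$ satisfy \eqref{eq:cond}. Then for large $n$ there is a $\kappa$-stable splitting with $n_c=\lfloor\alpha n\rfloor$ such that
\[
\spr(\Qd TQ)\le1-\delta,\qquad
\|S_\ell\|\le\max\bigl\{e^{-\ell\delta},\ \kappa e^{C_*p-\ell\gamma/2}\bigr\}\quad\text{for all }\ell\ge0 .
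\]
\end{proposition}

\subsection{Optimal Orders}

Two choices of the parameters in Proposition~\ref{prop:build} match Theorems~\ref{thm:lower} and~\ref{thm:CR}.

\begin{theorem}\label{thm:sharp}
Consider self-adjoint relaxations with spectrum in $[0,1)$ that obey the Weyl law \eqref{eq:Weyl}, and fix $\kappa_0>1$.
\begin{enumerate}
\item[(a)] Let $k\ge2$ and $\kappa_0\le\kappa\le e^k$. For large $n$, the least $n_c$ for which a memory scheme with a $\kappa$-stable splitting achieves $\|E\|\le1/2$ satisfies
\[
\frac{n_c}{n}\asymp k^{-d/2}\,\frac{\log k}{k^{1/3}(\log\kappa)^{2/3}} .
\]
This order is attained by a semi-Markovian scheme.
\item[(b)] There is a constant $c_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $0<\alpha\log\kappa\le c_0$. For large $n$, the supremum over all $\kappa$-stable splittings with $n_c=\lfloor\alpha n\rfloor$ satisfies
\[
\sup\bigl(1-\spr(\Qd TQ)\bigr)\asymp(\alpha\log\kappa)^{2/(d+1)} .
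\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use repeatedly that $L\asymp a$, that $a$ is bounded below, and that by \eqref{eq:y}
\begin{equation}\label{eq:gamma}
\frac{\xi_*a^2}{8p^2}\le\gamma\le\frac{\xi_*a^2}{4p^2}\qquad\text{if }p\ge a .
\end{equation}

\emph{Part (a), necessity.} Put $\mu:=k^{1/3}a^{2/3}$. Since $a\le k$, we have $L+k^{1/3}L^{2/3}\asymp\mu$. Suppose that $\|E\|\le1/2$. As $1/2+\exp(-k^{1/6})<0.9$, Theorem~\ref{thm:lower} shows that at most $\mathcal{O}(n_c\mu/\log k)$ eigenvalues satisfy $\lambda^k\ge0.9$. These include all eigenvalues with $1-\lambda\le\xi_*/(10k)$, whose number is $\asymp nk^{-d/2}$. This gives the lower bound on $n_c$.

\emph{Part (a), sufficiency.} If $k$ is below a constant, then the asserted order is $\asymp1$, and we may take $n_c=n$. So let $k$ be large, and let $\eta\in(0,1)$ be a small constant. We may assume $a\le\eta^3k$, because lowering $\kappa$ to achieve this changes $\mu$ by at most a constant factor.

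Put $p=\lceil\eta\mu\rceil$. Then $a\le\eta\mu\le p\le2\eta\mu$. Since $ka^2=\mu^3$, \eqref{eq:gamma} gives $k\gamma\ge\xi_*\mu/(32\eta^2)$. We fix $\eta$ so small that
\[
k\gamma\ge2(2C_*+\pi+1)\mu ,
\]
and we choose
\[
\delta=\frac1k,\qquad \alpha=\frac{2C_*}{\eta}\,k^{-d/2}\,\frac{\log k}{\mu}.
\]
The quantity $\mu$ is at least a constant multiple of $k^{1/3}$. For large $k$ we therefore have $2\le\gamma/\delta\le k$, and
\[
C_*\Bigl(1+\frac{\delta^{d/2}}\alpha\Bigr)\log\frac\gamma\delta\le C_*\log k+\frac{\eta\mu}2\le p,
\qquad
C_*\alpha p\le\frac{4C_*^2\log k}{k^{d/2}}\le\Bigl(\frac\mu k\Bigr)^{d/2}\le\gamma^{d/2}.
\]
Proposition~\ref{prop:build} applies. Since $\log\kappa\le\pi\mu$, it gives $\|S_k\|\le\max\{e^{-1},e^{-\mu}\}\le1/2$. With $R=\Pd\Ah^{-1}$, we have $E=S_k$.

\emph{Part (b), upper bound.} Put $\beta:=(\alpha a)^{1/(d+1)}$, which is small when $c_0$ is small. Let $g=C\beta^2$ with a large constant $C$, and choose $c_0$ so that $g\le\xi_*$. If $\spr(\Qd TQ)\le1-g$, then Theorem~\ref{thm:CR} and \eqref{eq:Weyl} give $g^{d/2}=\mathcal{O}(\alpha a/\sqrt g)$. This means $g=\mathcal{O}(\beta^2)$, with an implied constant independent of $C$, and it is false for large $C$.

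\emph{Part (b), lower bound.} Put $p=\lceil\eta a/\beta\rceil$ with a new small constant $\eta$. For small $\beta$ we have $a\le p\le2\eta a/\beta$, and so
\[
\frac{\xi_*\beta^2}{32\eta^2}\le\gamma\le\frac{\beta^2}{\eta^2},\qquad
\eta\beta^d\le\alpha p\le2\eta\beta^d .
\]
We fix $\eta$ so small that the second condition in \eqref{eq:cond} holds. For $\delta=\gamma/r$, we have $\delta^{d/2}/\alpha\le r^{-d/2}\eta^{-d-1}p$. We fix a constant $r\ge2$ with $C_*r^{-d/2}\eta^{-d-1}\log r\le1/2$. The first condition in \eqref{eq:cond} then holds as soon as $p\ge2C_*\log r$, which is true for small $c_0$. Proposition~\ref{prop:build} gives a spectral gap of at least $\delta\asymp\beta^2$.
\end{proof}

For fixed $\kappa>1$ and $n_c/n=H^{-d}$ with $H$ large, solving (a) for $k$ gives
\[
k\asymp(H^d\log H)^{6/(3d+2)} .
\]
Bounded values of $k$ are excluded by the rank estimate in the proof of Theorem~\ref{thm:lower}. Together with (b), this establishes the last column of Table~\ref{tab}. The middle column follows from $1-\lambda_{n_c+1}\asymp(n_c/n)^{2/d}$.

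We can also determine the size of the weights that the optimal order requires. Let $\Omega=\max\{16,\sum_\ell\|P^{(\ell)}\Pd\|\}$, and let $k$ be large. By Proposition~\ref{prop:weights}, any scheme attaining the order in (a) has $\log\Omega/\log\log\Omega\ge c\mu/\log k$ for some $c>0$. This forces $\log\log\Omega$ to be at least of order $\log k$, and hence $\log\Omega$ to be at least of order
\[
\mu\asymp k^{1/3}(\log\kappa)^{2/3}.
\]
Conversely, $P^{(\ell)}\Pd=S_{\ell-1}TP\Pd$ for $\ell\ge1$, so Proposition~\ref{prop:build} gives $\log\Omega=\mathcal{O}(\mu)$ for our construction.

\subsection{Locality}

The operators above are built from eigenvectors and are in general dense. For the Poisson model problem in the Euclidean norm, they can be made local at the cost of doubling $\alpha$.

Fix the parameters of Proposition~\ref{prop:build}. Choose $h\ge d/\alpha$ so large that the proposition applies to the Dirichlet problem on a cube of $h^d$ points. Fill a large grid with such cubes, separated by single layers of grid points. Use the splitting of the proposition on each cube, and make every remaining grid point a coarse variable, with canonical basis and dual vectors. The remaining points form a fraction of at most $d/(h+1)+o(1)$, so $n_c\le2\alpha n$ for large $n$.

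The projection $P\Pd$ is an orthogonal direct sum, so its norm is still at most $\kappa$. Distinct cubes are not coupled by $T$. Hence $\Qd TQ$ is block diagonal, with one copy of the small compatible relaxation per cube, and both estimates of Proposition~\ref{prop:build} persist. The restriction
\[
R=\Pd\bigl(I-\Ah Q(\Qd\Ah Q)^{-1}\Qd\bigr)
\]
satisfies $R\Ah Q=0$. The matrix $R\Ah P'=R\Ah P$ is a Schur complement of $\Ah$ and is therefore invertible. The inverse in the formula for $R$ is block diagonal. Thus $R$, $\Pd$, all $P^{(\ell)}$ and $R\Ah P$ have a number of nonzeros per row and column that depends on $h$ but not on $n$.

\section{Conclusions}

For self-adjoint relaxation, we have bounded what the memory schemes of \cite{MK} can gain from a stable splitting, and we have matched the bound for large systems with nonnegative relaxation and a Weyl law. For these systems, an orthogonal splitting saves at most a constant factor in the coarse dimension needed to halve the error. Allowing any fixed amount of obliqueness raises the best possible factor to the order $k^{1/3}/\log k$. Optimal interpolation is therefore not optimal among stable memory schemes, even in order of magnitude.

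The gain is nevertheless limited. Up to logarithms, the number of relaxation steps at coarsening ratio $H^d$ is $H^{6/5}$, $H^{3/2}$ and $H^{18/11}$ for $d=1,2,3$. This is less than the $H^2$ steps needed without memory, but more than the $\mathcal{O}(H)$ steps of Chebyshev relaxation with optimal interpolation. Moreover, the full gain requires exponentially large weights. By Proposition~\ref{prop:weights}, weights that are polynomial in $k$ allow a factor of at most $\mathcal{O}(\log k/\log\log k)$.

Our constructions are asymptotic, assume exact arithmetic, and have constants that we have not optimized. They mark the limit of the framework and are not proposed as practical solvers. We have not determined the transition as $\kappa\to1$, nor whether the local construction has a counterpart in the energy norm. The shift example of section~\ref{sec:lower} shows that the answer for non-self-adjoint relaxation can be different.

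\end{document}
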